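# The weighted full-Newton step algorithm from a typical starting point: a tight $n^{3/2}$ bound for fixed update parameters

Claude

*Autonomous unpublished manuscript*

**Abstract** Achache's weighted full-Newton step algorithm for convex quadratic optimization (CQO) can start away from the central path. We determine what this costs when the problem is arbitrary and the start is uniformly distributed in a level set of the duality gap. Let the gap be reduced by the factor $\exp(L)$, $L\ge1$. From most starts, the original update parameter needs $\Theta(n^{7/2}L)$ iterations on the worst problems, while another choice needs $O(n^{3/2}L)$ on every problem. The exponent $3/2$ is optimal among parameters that are fixed during the run and are scale-invariant, locally Lipschitz functions of the initial weights. For each such rule and large even $n$, there is a linear problem on which, from most starts and for large $L$, the algorithm either loses strict feasibility or takes $\Omega(n^{3/2}L)$ iterations. If the parameter may vary but the proximity measure stays below one, then most starts need $\Omega(nL)$ iterations on *every* problem.

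**Keywords** Convex quadratic optimization; weighted interior point methods; full-Newton steps; random starting points; lower bounds

## 1. Introduction

We study the CQO problem

$$(P)\qquad \min\{c^Tx+\tfrac12x^TQx:\ Ax=b,\ x\ge0\}$$

together with its dual

$$(D)\qquad \max\{b^Ty-\tfrac12x^TQx:\ A^Ty+z-Qx=c,\ z\ge0\}.$$

Here $A\in\mathbf R^{m\times n}$ has rank $m$ and $Q$ is symmetric. Linear optimization (LO) is the case $Q=0$.

Weighted path-following methods are meant for users who have a strictly feasible point but no centered one. They take the initial products $w^0=x^0z^0$ as weights and multiply them by $1-\theta$ at each iteration. They belong to the target-following framework of Jansen et al. [7]. For CQO, Achache [1] uses full-Newton steps with $\theta=1/(2\sqrt n\,\sigma_C)$, where $\sigma_C=\max(w^0)/\min(w^0)$. His bound for reducing the gap by the factor $\exp(L)$ is $O(\sqrt n\,\sigma_CL)$, which is the classical $O(\sqrt nL)$ when $\sigma_C$ is bounded. For LO the bound $O(\sqrt{n\sigma_C}\,L)$ is known [7, 11]. Since $\sigma_C$ is unbounded on every feasible region, these results do not say what happens from most starting points.

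Earlier lower bounds do not answer this question either. Those of Todd and Ye [12], Deza et al. [5], Mut and Terlaky [10] and Allamigeon et al. [2] concern the central path, which can always be followed in $O(\sqrt nL)$ steps. Megiddo and Shub [9] study trajectories from specially placed points near the boundary. Probabilistic analyses such as [3, 4] average over the problem data. We let the problem be arbitrary and measure the set of starting points by volume. To our knowledge, no bounds were known in this setting. We prove three results, for $n\ge4$ and $L\ge1$.

1. **A volume inequality for every problem** (Theorem 3.1). In any level set of the gap, the fraction of strictly feasible points with $\min(xz)>s\,x^Tz/n$ lies between $(1-\sqrt s)^n$ and $(1-s)^{3n/4-1}$. In particular, the points with bounded $\sigma_C$ form an exponentially small fraction.

2. **Iteration bounds for every problem** (Theorem 3.2). From most starts, any sequence of update parameters that keeps the proximity measure of [1] below one needs $\Omega(nL)$ iterations. A suitable fixed parameter needs $O(n^{3/2}L)$. The default of [1] needs $O(n^{7/2}L)$, and this order is attained.

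3. **A matching lower bound without any proximity condition** (Theorem 3.3). Let $n$ be even and large. Let $\theta$ be fixed during the run and given by a scale-invariant, locally Lipschitz function of $w^0$. Then there is an LO problem on which, from most starts and for large $L$, either $\theta=O(n^{-3/2})$ or a full-Newton step leaves the positive orthant.

All our lower bounds concern methods that keep the weights on one ray, as [1] does. Methods that move the weights towards the central path depend only logarithmically on their initial imbalance [6, 7].

Section 2 recalls the algorithm and defines the random start. Section 3 contains the proofs, and Section 4 lists what remains open.

Products, quotients, powers and inequalities of vectors are componentwise. The vector of ones is $e$, and $\|\cdot\|$ and $\|\cdot\|_\infty$ are the Euclidean and maximum norms. We write $\min(w)$ and $\max(w)$ for the extreme components of $w$. Logarithms are natural.

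## 2. The weighted path and the random starting point

We use the assumptions of [1] throughout.

**Assumption 1.** Problems (P) and (D) have a feasible triple with $x>0$ and $z>0$.

**Assumption 2.** The matrix $Q$ is positive semidefinite.

Since $y$ is determined by $(x,z)$, we work in the $n$-dimensional affine space

$$\mathcal A=\{(x,z):\ Ax=b,\ \ c+Qx-z\in\operatorname{range}(A^T)\}.$$

Every direction $(\Delta x,\Delta z)$ of $\mathcal A$ satisfies

$$\Delta x^T\Delta z=\Delta x^TQ\Delta x\ge0.\tag{1}$$

Let $\mathcal F$ be the set of positive points of $\mathcal A$. The Newton direction at $(x,z)\in\mathcal F$ for a target $w>0$ is the unique direction of $\mathcal A$ with

$$z\Delta x+x\Delta z=w-xz.\tag{2}$$

The map $(x,z)\mapsto xz$ is a bijection from $\mathcal F$ onto $\mathbf R^n_{++}$ (see [1, Section 2] and [8]). It is a diffeomorphism because (2) is nonsingular. The weighted path through a point is the preimage of the ray through its vector of products.

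Put

$$v=\sqrt{xz},\qquad d_x=\frac{v\Delta x}{x},\qquad d_z=\frac{v\Delta z}{z},\qquad p_v=d_x+d_z,\qquad q_v=d_x-d_z.$$

By (1) and (2), the full step $x_+=x+\Delta x$, $z_+=z+\Delta z$ satisfies

$$p_v=v^{-1}(w-v^2),\qquad \|q_v\|\le\|p_v\|,\qquad x_+z_+=w+d_xd_z.\tag{3}$$

For $g>0$ let

$$\mathcal F_g=\{(x,z)\in\mathcal F:\ x^Tz<g\}.$$

This set is nonempty and open in $\mathcal A$. It is convex, since (1) shows that the gap is convex on $\mathcal A$. It is bounded, since (1) gives $x^T\bar z+z^T\bar x\le g+\bar x^T\bar z$ for any fixed $(\bar x,\bar z)\in\mathcal F$. We write $\mathbf P_g$ for probability when $(x^0,z^0)$ is uniform in $\mathcal F_g$. This distribution does not depend on the affine coordinates used in $\mathcal A$.

### 2.1. The algorithm

We use the two measures of [1] and a third one:

$$\delta(v;w)=\frac{\|p_v\|}{2\sqrt{\min(w)}},\qquad \sigma_C(w)=\frac{\max(w)}{\min(w)},\qquad \kappa(w)=\frac{e^Tw}{\min(w)}.$$

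Clearly $\max\{n,\sigma_C\}\le\kappa\le n\sigma_C$.

> **Algorithm 2.1**
>
> **Input:** a point $(x^0,z^0)\in\mathcal F$ and a number $L\ge1$.
>
> Set $(x,z):=(x^0,z^0)$ and $w:=w^0:=x^0z^0$.
>
> **While** $x^Tz>\exp(-L)\,e^Tw^0$:
>
> 1. Choose $\theta\in[0,1)$ and set $w:=(1-\theta)w$.
> 2. Solve (2) and set $(x,z):=(x+\Delta x,z+\Delta z)$.

The run *breaks down* if an iterate is not in $\mathcal F$. It is *$\delta$-controlled* if $\delta(v;w)<1$ whenever (2) is solved. In a $\delta$-controlled run, $\theta$ may change at every iteration and may depend on all the data.

A *regular rule* is a locally Lipschitz function $\theta:\mathbf R^n_{++}\to(0,1)$ such that $\theta(\tau w)=\theta(w)$ for all $\tau>0$. Under such a rule, the value $\theta(w^0)$ is used at every iteration. Constants are regular rules, and so are the default $1/(2\sqrt n\,\sigma_C(w))$ and the function $1/(3\sqrt{\kappa(w)})$.

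For LO we have $d_x^Td_z=0$. With a fixed $\theta$, the gap after $k$ iterations is then exactly

$$(x^k)^Tz^k=(1-\theta)^ke^Tw^0.\tag{4}$$

**Remark 2.1.** In [1], the initial weights may be any $w$ close to $v^2=x^0z^0$ in the measure $\delta$. This lowers $\kappa$ by at most a constant factor. Indeed, let $\delta(v;w)<1$. From $|\sqrt w-v|\le|p_v|$ we get $\|v\|\le3\|\sqrt w\|$. From $p_v\le2\sqrt w$ we get $v\ge(\sqrt2-1)\sqrt w$. Hence $\kappa(v^2)\le53\,\kappa(w)$.

## 3. Complexity analysis

### 3.1. Runs controlled by the proximity measure

We begin with the basic estimates for one step.

**Lemma 3.1.** If $\delta=\delta(v;w)<1$, then the full-Newton step is strictly feasible and

$$\|d_xd_z\|_\infty\le\delta^2\min(w),\qquad \|d_xd_z\|\le\sqrt2\,\delta^2\min(w),\qquad 0\le d_x^Td_z\le\delta^2\min(w).$$

*Proof.* Strict feasibility is [1, Lemma 3.3]. The estimates follow from $4d_xd_z=p_v^2-q_v^2$ and $\|q_v\|^2\le\|p_v\|^2=4\delta^2\min(w)$. □

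The next lemma shows that $\kappa$ determines the length of the best $\delta$-controlled run. Part (i) is the usual target-following argument [7, 11], applied to CQO.

**Lemma 3.2.** Let $\kappa=\kappa(w^0)$.

(i) With a fixed $0<\theta\le1/(3\sqrt\kappa)$, the run is $\delta$-controlled and stops within $\lceil2L/\theta\rceil$ iterations.

(ii) Every $\delta$-controlled run takes at least $L\sqrt{\kappa/8}$ iterations.

*Proof.* All targets have the same value of $\kappa$. By (3) and Lemma 3.1, each iterate of a $\delta$-controlled run and the target that produced it satisfy

$$e^Tw\le x^Tz\le2e^Tw.\tag{5}$$

This also holds at the start, with $w=w^0$.

(i) Suppose that a step is taken with $\delta(v;w)\le1/2$. Then $v_+^2=x_+z_+\ge\frac34w$, and

$$\delta(v_+;(1-\theta)w)=\frac{\|v_+^{-1}(\theta w+d_xd_z)\|}{2\sqrt{(1-\theta)\min(w)}}\le\frac{\theta\sqrt\kappa+\sqrt2/4}{\sqrt{3(1-\theta)}}\le\frac{1/3+\sqrt2/4}{\sqrt2}<\frac12.$$

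The same estimate with $d_xd_z=0$ covers the first step. So the run is $\delta$-controlled, and (5) gives the iteration bound.

(ii) Consider an iteration that replaces $w$ by $(1-\theta)w$. By (5),

$$\theta e^Tw\le x^Tz-(1-\theta)e^Tw=-v^Tp_v\le\sqrt{2e^Tw}\cdot2\sqrt{(1-\theta)\min(w)}.$$

Therefore $-\log(1-\theta)\le\theta/\sqrt{1-\theta}\le\sqrt{8/\kappa}$. By (5), the gap after $k$ iterations is at least $\exp(-k\sqrt{8/\kappa})\,e^Tw^0$. □

### 3.2. The volume of the well-centered points

Let the columns of $\binom UV$ be a basis of the directions of $\mathcal A$. In the corresponding coordinates, the Jacobian of $(x,z)\mapsto xz$ is

$$J(x,z)=\det\big(\operatorname{diag}(z)U+\operatorname{diag}(x)V\big).$$

It is nonzero for all $x,z>0$, feasible or not. Indeed, $z\Delta x+x\Delta z=0$ implies $\Delta x^T\Delta z=-\sum_j(z_j/x_j)\Delta x_j^2$, and then (1) forces $\Delta x=\Delta z=0$. We orient the basis so that $J>0$ on $\mathbf R^{2n}_{++}$.

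Write $J(w)$ for the value of $J$ at the point of $\mathcal F$ with $xz=w$. Volume on $\mathcal F$ then corresponds to the measure $dw/J(w)$. The following lemma bounds, independently of the data, how fast $J$ can decrease under centering.

**Lemma 3.3.** Let $w>0$, $\mu=e^Tw/n$ and $0\le s<1$. Then

$$J\big((1-s)w+s\mu e\big)\ge(1-s)^{n/4}J(w).$$

*Proof.* The determinant $J(x,z)$ is a linear form in each pair $(x_j,z_j)$. This form is positive on the open quadrant, so both of its coefficients are nonnegative. Hence

$$\pi_j:=x_j\frac{\partial\log J}{\partial x_j}\in[0,1],\qquad z_j\frac{\partial\log J}{\partial z_j}=1-\pi_j.$$

Consider the curve in $\mathcal F$ with products $w(\tau)=\exp(-\tau)w+(1-\exp(-\tau))\mu e$. Its gap is constantly $n\mu$. Its velocity is the Newton direction for the target $\mu e$, so $p_v=\mu v^{-1}-v$. Using (3), we obtain

$$\begin{aligned}
\frac{d}{d\tau}\log J
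&=\sum_j\frac{\pi_j(d_x)_j+(1-\pi_j)(d_z)_j}{v_j}
=\frac12\sum_j\frac{(p_v)_j+(2\pi_j-1)(q_v)_j}{v_j}\\
&\ge\frac1{2\mu}\Big((\mu v^{-1})^Tp_v-\|\mu v^{-1}\|\,\|p_v\|\Big)\\
&\ge-\frac1{4\mu}\|\mu v^{-1}-p_v\|^2=-\frac{\|v\|^2}{4\mu}=-\frac n4.
\end{aligned}$$

The second inequality is the arithmetic-geometric mean inequality. Integration up to $\tau=-\log(1-s)$ gives the claim. □

**Theorem 3.1.** For every problem satisfying Assumptions 1 and 2, every $g>0$ and every $0<s<1$,

$$(1-\sqrt s)^n\ \le\ \mathbf P_g\Big[\kappa(w^0)<\frac ns\Big]\ \le\ (1-s)^{3n/4-1}.$$

*Proof.* Let $\Omega=\{w>0:e^Tw<g\}$ and $Mw=(1-s)w+s(e^Tw/n)e$. The linear map $M$ preserves $e^Tw$ and has determinant $(1-s)^{n-1}$. It maps $\Omega$ onto $\{w\in\Omega:\kappa(w)<n/s\}$. By Lemma 3.3,

$$\int_{M\Omega}\frac{dw}{J(w)}=(1-s)^{n-1}\int_\Omega\frac{dw}{J(Mw)}\le(1-s)^{3n/4-1}\int_\Omega\frac{dw}{J(w)}.$$

This is the upper bound.

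For the lower bound we use the standard device of shrinking a convex body towards a point. Let $(\bar x,\bar z)\in\mathcal F$ satisfy $\bar x\bar z=(g/n)e$. By convexity of the gap,

$$(1-\sqrt s)\,\mathcal F_g+\sqrt s\,(\bar x,\bar z)\subseteq\mathcal F_g.$$

This subset has relative volume $(1-\sqrt s)^n$. At each of its points, all products exceed $sg/n$ and the gap is below $g$. Thus $\kappa<n/s$ there. □

**Corollary 3.1.** For $n\ge4$ and $t\ge1$, the vector $w^0$ satisfies

$$\mathbf P_g[\kappa<n^2/t]\le\exp(-t/2),\qquad \mathbf P_g[\kappa\ge t^2n^3]\le1/t,\qquad \mathbf P_g[\sigma_C<t]\le\exp\Big(-\frac n{2t}\Big).$$

*Proof.* Take $s=t/n$, $s=(tn)^{-2}$ and $s=1/t$, respectively, and use $3n/4-1\ge n/2$. In the first and third cases, the event is empty if $s\ge1$. □

So $\kappa$ typically lies between the orders $n^2$ and $n^3$. Both orders occur.

**Example 3.1.** Let $Q=0$ and $c=0$, with the single equation $e^Tx=1$. Then $z$ is a multiple of $e$ and $x$ is uniform on the simplex. The probability in Theorem 3.1 equals $(1-s)^{n-1}$. Hence the coefficient $3/4$ cannot be replaced by any number larger than $1$.

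**Example 3.2.** Let $Q=0$, $c=0$ and $n=2r+1$. Take variables $\xi_1,\dots,\xi_r,u_0,\dots,u_r\ge0$ and the equations

$$\xi_1+\dots+\xi_r=1,\qquad u_0+u_j=1\quad(1\le j\le r).$$

The dual slacks are parametrized by $\eta_0,\dots,\eta_r>0$. Each $\xi_j$ has slack $\eta_0$, each $u_j$ with $j\ge1$ has slack $\eta_j$, and $u_0$ has slack $\eta_1+\dots+\eta_r$. The gap is $G=\eta_0+\dots+\eta_r$.

Under $\mathbf P_g$, the quantities $\xi$, $\eta/G$ and $u_0$ are independent. The first two are uniform on simplices and the third is uniform on $(0,1)$. Therefore

$$\mathbf E[1/\kappa]\le\mathbf E[\min(\xi)]\;\mathbf E[\eta_0/G]=\frac1{r^2(r+1)},\qquad \sigma_C\ge\kappa\,u_0(1-\eta_0/G).$$

The events $\kappa<r^3/t$, $u_0<1/t$ and $\eta_0/G>1/2$ have probabilities at most $1/t$, $1/t$ and $2^{-r}$. Thus

$$\mathbf P_g\big[\kappa\ge\sigma_C\ge r^3/(2t^2)\big]\ge1-2/t-2^{-r}.\tag{6}$$

We now translate these estimates into iteration bounds.

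**Theorem 3.2.** Consider any problem satisfying Assumptions 1 and 2, with $n\ge4$. Let $g>0$ and $t\ge1$, and let the start be uniform in $\mathcal F_g$.

(i) With probability at least $1-\exp(-t/2)$, every $\delta$-controlled run takes at least $nL/\sqrt{8t}$ iterations.

(ii) The rule $\theta=1/(3\sqrt{\kappa(w^0)})$ never breaks down. With probability at least $1-1/t$, it takes at most $\lceil6t\,n^{3/2}L\rceil$ iterations.

(iii) With probability at least $1-1/t-\exp(-2n/9)$, the default rule of [1] stops without breakdown within $\lceil4t^2n^{7/2}L\rceil$ iterations. On Example 3.2, with probability at least $1-2/t-2^{-r}$, it needs at least $\sqrt n\,r^3L/(2t^2)$ iterations.

*Proof.* Parts (i) and (ii) follow from Lemma 3.2 and Corollary 3.1.

The default rule has $\theta\sqrt\kappa\le1/(2\sqrt{\sigma_C})$, so Lemma 3.2(i) applies when $\sigma_C\ge9/4$. Corollary 3.1 and $\sigma_C\le\kappa$ then give the first claim of (iii). The second follows from (4), (6) and $-\log(1-\theta)\le2\theta$. □

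### 3.3. A lower bound without a proximity condition

A full-Newton step can be feasible even when $\delta$ is large. A different analysis might therefore justify a larger $\theta$ and improve Theorem 3.2(ii). We show that this is impossible for regular rules.

The construction uses widely separated scales, an idea also used in [2]. It has many constraints whose weights, at a random start, are about $n^{-2}$ times the gap. The smallest of these weights is about $n^{-3}$ times the gap. We cannot know in advance which constraint will receive it, so the path is made to turn at each of them, one scale after another.

Let $r\ge5$, $n=2r+2$ and $0<\rho<1/(r+2)$. Put $c_j=\rho^j-\rho^{j+1}$ for $0\le j<r$, and $c_r=\rho^r$. Problem $\mathrm{LO}(r,\rho)$ is to minimize $\sum_{j=0}^rc_jT_j$ subject to

$$\begin{aligned}
a_j&:=T_j-\rho^{j+1}\ge0&&(0\le j\le r),\\
\lambda_j&:=T_{j-1}-T_j\ge0&&(1\le j\le r),\\
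h&:=1+T_r-(1-1/r)T_0\ge0.
\end{aligned}$$

Eliminating $T$ gives a problem of the form (P) with $x=(a,\lambda,h)\in\mathbf R^n$. Write $z=(\alpha,\zeta,\eta)$ for the corresponding dual slacks. The dual equations are

$$c_j=\alpha_j+\zeta_{j+1}-\zeta_j\quad(0\le j\le r),\qquad\text{where }\zeta_0:=(1-1/r)\eta,\quad\zeta_{r+1}:=\eta.\tag{7}$$

Equivalently,

$$\eta=r\Big(1-\sum_{j=0}^r\alpha_j\Big),\qquad \zeta_j=\eta+\sum_{l=j}^r\alpha_l-\rho^j\quad(1\le j\le r).\tag{8}$$

Assumption 1 holds: take $\alpha_j=1/(r+2)$ and a strictly decreasing $T$ close to $e$.

An optimal pair is given by $T_j=\rho^{j+1}$, $\alpha_j=c_j$, $\zeta=0$ and $\eta=0$. For LO, the gap equals $x^Tz^*+z^Tx^*$ for any optimal pair $(x^*,z^*)$. Hence every feasible pair satisfies

$$x^Tz\ge\sum_{j=0}^rc_ja_j+(1-\rho)\Big(\sum_{j=1}^r\rho^j\zeta_j+\eta\Big).\tag{9}$$

For $1\le i\le r$, define the partial gap

$$B_i(x,z)=\sum_{j=i}^r(a_j\alpha_j+\lambda_j\zeta_j).$$

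At the scale $\rho^{2i}$, it is almost an affine function of the single pair $(\lambda_i,\zeta_i)$.

**Lemma 3.4.** Let $\Lambda\ge1$. Suppose that each of $x$ and $z$ belongs to a feasible pair with gap at most $4\Lambda\rho^{2i}$. The two pairs may differ. Then

$$\frac{B_i(x,z)}{\rho^{2i}}=1+\frac{\zeta_i}{\rho^i}-\frac{\lambda_i}{\rho^i}+O(\rho),\qquad \frac{\lambda_i}{\rho^i}\le1+O(\rho),$$

where the constants depend only on $\Lambda$.

*Proof.* Summation by parts with (7) gives

$$B_i(x,z)=T_{i-1}\zeta_i+\sum_{j\ge i}c_jT_j-\sum_{j\ge i}\rho^{j+1}\alpha_j-T_r\eta.$$

By (9), we have $a_{i-1}\le8\Lambda\rho^{i+1}$, $\zeta_i\le8\Lambda\rho^i$ and $\eta\le8\Lambda\rho^{2i}$. Thus $T_{i-1}=\rho^i+O(\rho^{i+1})$, and $0<T_j\le T_{i-1}$ for $j\ge i$. This proves the second claim.

By (8), $\sum_{j\ge i}\alpha_j\le\zeta_i+\rho^i=O(\rho^i)$. The four terms of $B_i$ are therefore

$$\rho^i\zeta_i+O(\rho^{2i+1}),\qquad \rho^i(\rho^i-\lambda_i)+O(\rho^{2i+1}),\qquad O(\rho^{2i+1}),\qquad O(\rho^{3i}).$$

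Since $3i\ge2i+1$, the first claim follows. □

The next lemma says that if the pair $(\lambda_i,\zeta_i)$ has a small weight, a run can survive only when one of its targets falls in a narrow window. Nothing is assumed about the distance of the iterates from the path.

**Lemma 3.5.** Fix $r$, $1\le i\le r$, $0<\bar\theta<1$ and $0<d\le1$. The following holds for all sufficiently small $\rho$. Suppose that the iteration of Algorithm 2.1 is applied to $\mathrm{LO}(r,\rho)$ with a fixed $\theta\in(0,\bar\theta]$. Put

$$B=B_i(x^0,z^0),\qquad \beta=\frac{\lambda_i^0\zeta_i^0}{B},\qquad C_k=\frac{(1-\theta)^kB}{\rho^{2i}},$$

and assume that

$$B\ge\max\{1,\ e^Tw^0/4\},\qquad \beta\le d^2/16,\qquad |C_k-1|\ge d\ \text{ for all }k\ge0.$$

Then the run breaks down no later than the first iteration $k$ with $C_k<1$.

*Proof.* Choose a positive integer $N$ with $2\big(1-(1-\bar\theta)/8\big)^N\le d/4$, and put $\Lambda=2(1-\bar\theta)^{-N-2}$. For small $\rho$ we have $C_0>\Lambda$. Let $k_0$ be the first index with $C_{k_0}\le\Lambda$, and let $k_1$ be the last index with $C_{k_1}>1$. Then $C_{k_0+N+1}>2$, so $k_1\ge k_0+N+1$.

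Suppose that all iterates up to $k_1+1$ are strictly feasible. Put $X_k=\lambda_i^k/\rho^i$ and $Z_k=\zeta_i^k/\rho^i$.

*Reduction to a scalar recursion.* Equation (2) can be written as

$$x^kz^{k+1}+x^{k+1}z^k-x^kz^k=w^{k+1}.$$

Its component for the pair $(\lambda_i,\zeta_i)$ is

$$X_{k+1}=\frac{\beta C_{k+1}}{Z_k}+(1-\gamma_k)X_k,\qquad \gamma_k:=\frac{Z_{k+1}}{Z_k}>0.\tag{10}$$

Summing the components that occur in $B_i$ gives

$$B_i(x^k,z^{k+1})+B_i(x^{k+1},z^k)-B_i(x^k,z^k)=\rho^{2i}C_{k+1}.$$

By (4), the gap is at most $4\Lambda\rho^{2i}$ for $k\ge k_0$. So Lemma 3.4 applies to all three terms. For small $\rho$ it yields

$$|Z_k-X_k-(C_k-1)|\le d/4,\qquad X_k\le2\qquad(k_0<k\le k_1+1).\tag{11}$$

*The variable $X_k$ becomes small.* For $k_0<k\le k_1$ we have $C_k\ge1+d$. Hence (11) gives

$$Z_k\ge\frac{C_k-1}2,\qquad \frac{\beta C_k}{Z_k}\le2\beta\Big(1+\frac1d\Big)\le\frac d4.\tag{12}$$

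Let $E_k=\max\{X_k-d/4,\,0\}$ and $k_0<k<k_1$. There are two cases in (10).

- If $\gamma_k\le1$, then $\beta C_{k+1}/Z_k=\gamma_k\beta C_{k+1}/Z_{k+1}\le\gamma_kd/4$. So $E_{k+1}\le(1-\gamma_k)E_k$.
- If $\gamma_k>1$, then $X_{k+1}\le\beta C_k/Z_k\le d/4$. So $E_{k+1}=0$.

In particular, $E_k$ does not increase.

For $k_0<k\le k_0+N$ we have $C_{k+1}>2$. Then (12) gives $Z_{k+1}\ge C_{k+1}/4$, and (11) gives $Z_k\le C_k+2\le2C_k$. Hence $\gamma_k\ge(1-\bar\theta)/8$ for these $N$ steps. The choice of $N$ now gives $E_{k_1}\le d/4$, that is, $X_{k_1}\le d/2$.

*The next step is infeasible.* By (10) and (12), $X_{k_1+1}<X_{k_1}+d/4\le3d/4$. Also $C_{k_1+1}\le1-d$. Then (11) gives

$$Z_{k_1+1}\le X_{k_1+1}+(C_{k_1+1}-1)+d/4<0,$$

which is a contradiction. □

It remains to show that a random start usually meets these conditions.

**Theorem 3.3.** There is an absolute constant $K$ with the following property. For every even $n\ge12$ and every regular rule $\theta(\cdot)$ on $\mathbf R^n_{++}$, there are an LO problem with $n$ variables satisfying Assumption 1, a level $g$ and a number $L_0$ such that, for all $L\ge L_0$ and all $t>0$,

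$$\mathbf P_g\Big[\theta(w^0)\ge t\,n^{-3/2}\ \text{ and Algorithm 2.1 does not break down}\Big]\le K\Big(\frac1t+\frac1{\sqrt n}\Big).$$

*Proof.* Take $\mathrm{LO}(r,\rho)$ with $n=2r+2$, and put $g=1/\rho$ and $L_0=(r+1)\log(1/\rho)$. We keep $r$ fixed and let $\rho\to0$.

*Step 1: the limiting distribution.* Use $(\tilde T,\alpha)$, with $\tilde T=T/g$, as affine coordinates of the start. By (8) and (9), the sets $\mathcal F_g$ are uniformly bounded in these coordinates. The gap equals

$$\sum_jc_jT_j-\sum_j\rho^{j+1}\alpha_j+\eta,$$

so its ratio to $g$ tends to $\tilde T_0$. The indicator of $\mathcal F_g$ therefore converges almost everywhere to that of

$$\mathcal D=\{1>\tilde T_0>\dots>\tilde T_r>(1-1/r)\tilde T_0\}\times\{\alpha>0:\ e^T\alpha<1\}.$$

Each point of $\mathcal D$ lies in $\mathcal F_g$ for small $\rho$, and $\mathbf P_g$ converges in total variation to the uniform distribution $\mathbf P$ on $\mathcal D$.

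Put $u=\tilde T_0$ and $\ell_j=r\lambda_j/T_0$ for $1\le j\le r$. Under $\mathbf P$, the quantities $u$, $\ell$ and $\alpha$ are independent, and:

- $-\log u$ is exponential with rate $r+1$;
- $(\ell_1,\dots,\ell_r,1-e^T\ell)$ is uniform on a simplex;
- $(\alpha_0,\dots,\alpha_r,\eta/r)$ is uniform on a simplex.

Let $r'=\lfloor r/2\rfloor$, and let $i$ minimize $\ell_j$ over $1\le j\le r'$. Define

$$d=8\sqrt{\ell_i(\eta+1)/r},\qquad S=\sum_{j\ge r'}\alpha_j.$$

We have $\mathbf E\ell_i=1/(r'(r+1))$ and $\mathbf E\eta\le1$. By independence and Jensen's inequality,

$$\mathbf E\,d=O(n^{-3/2}).\tag{13}$$

The variable $S$ has a beta distribution with mean at least $1/2$ and variance at most $1/(4(r+3))$. Chebyshev's inequality gives

$$\mathbf P[S<1/3]\le9/(r+3).\tag{14}$$

*Step 2: a necessary condition for avoiding breakdown.* Fix a point of $\mathcal D$ with $S\ge1/3$ and $d\le1/2$. In this step, constants may depend on the point and on the rule. The definitions of $a,\lambda,h$ and (8) give

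$$\frac{w^0}{gu}=\omega+O(\rho),$$

where $\omega>0$ depends only on $(\ell,\alpha)$, and $e^T\omega=1$. Let $H$ be the sum of the components of $\omega$ that occur in $B_i$. Since $T_j>(1-1/r)T_0$ for all $j$, we have $H\ge(1-1/r)S>1/4$.

For small $\rho$ it follows that $B=B_i(x^0,z^0)$ exceeds each of $1$, $e^Tw^0/4$ and $gu/4$. By (8), $\zeta_i\le\eta+1$ at the start, so

$$\beta\le\frac{gu\,\ell_i(\eta+1)/r}{gu/4}=\frac{d^2}{16}.$$

Because the rule is regular, $\theta(w^0)=\theta(\omega)+O(\rho)$. Put $\vartheta=-\log(1-\theta(\omega))$. Since $\vartheta>\theta(\omega)$, we have $\theta(w^0)\le\vartheta$ for small $\rho$.

Suppose that the run does not break down for some $L\ge L_0$. It cannot stop while $C_k>1$, because its gap then exceeds $\rho^{2i}\ge\rho^r>\exp(-L)e^Tw^0$. Lemma 3.5, with any fixed $\bar\theta\in(\theta(\omega),1)$, shows that for small $\rho$ some $k$ has $|C_k-1|<d$. Hence $|\log C_k|<2d$. Now

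$$\log C_k=\log u+\log(H\rho^{-2i-1})-k\vartheta+O\big((k+1)\rho\big).$$

This forces $k=O(\log(1/\rho))$, so the error term tends to zero. Thus, for all sufficiently small $\rho$, the absence of breakdown implies

$$\theta(w^0)\le\vartheta\quad\text{and}\quad\operatorname{dist}\big(-\log u,\ \log(H\rho^{-2i-1})+\vartheta\mathbf Z\big)<3d.\tag{15}$$

How small $\rho$ must be depends on the point. By dominated convergence, the points with $S\ge1/3$ and $d\le1/2$ at which this implication fails have probability $o(1)$. This exceptional set does not depend on $t$ or $L$.

*Step 3: the probability of (15).* Condition on $(\ell,\alpha)$. This fixes $i$, $d$, $H$ and $\vartheta$. The density $f$ of $-\log u$ is decreasing on $[0,\infty)$ and has $f(0)=r+1$. Hence, for every real $\tau$,

$$\sum_{k\in\mathbf Z}f(\tau+k\vartheta)\le r+1+1/\vartheta.$$

The second condition in (15) therefore has conditional probability at most $6d(r+1+1/\vartheta)$.

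If (15) holds and $\theta(w^0)\ge tn^{-3/2}$, then $1/\vartheta\le n^{3/2}/t$. The resulting bound $6d(r+1+n^{3/2}/t)$ exceeds $1$ when $d>1/2$, so it covers that case too. With (14), the probability in the theorem is at most

$$\frac9{r+3}+6\Big(r+1+\frac{n^{3/2}}t\Big)\mathbf E\,d+o(1).$$

Choose $\rho$ so that the last term is below $1/\sqrt n$, and apply (13). □

**Corollary 3.2.**

(i) There is an absolute constant $K'>0$ with the following property. For every sufficiently large even $n$ and every regular rule, there are an LO problem and a level $g$ such that, for every large $L$, with probability at least $0.9$ the algorithm breaks down or takes at least $K'n^{3/2}L$ iterations.

(ii) Let $\theta\in(0,1)$ be independent of the start, and let $n\ge12$ be even. On every problem and level set, the probability of breakdown is at most $3\theta n^{3/2}$. On some LO problem and level set, for large $L$, it is at least $1-K\big((\theta n^{3/2})^{-1}+n^{-1/2}\big)$.

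*Proof.* For (i), take $t=20K$ in Theorem 3.3 and use (4). The first claim of (ii) is trivial if $3\theta n^{3/2}>1$. Otherwise it follows from Lemma 3.2(i) and Corollary 3.1 with $t=1/(3\theta n^{3/2})$. The second claim is Theorem 3.3 with $t=\theta n^{3/2}$. □

## 4. Conclusion and future remarks

From most starting points, the algorithm of [1] has an iteration bound that is polynomial in $n$ and independent of the data. Its worst-case order is $n^{7/2}L$. Changing the update parameter lowers this to $n^{3/2}L$, and no regular rule does better. Within the proximity framework of [1], the order $\sqrt nL$ is attainable only from an exponentially small fraction of the starting points, whatever the problem.

These results favour recentering. By Corollary 3.1, $\log\sigma_C=O(\log n)$ at most points, so methods that depend logarithmically on the initial imbalance [6, 7] lose little from a typical start.

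Three questions remain open. First, our lower bounds do not cover runs that both vary $\theta$ adaptively and abandon the condition $\delta<1$. Second, Theorem 3.3 uses data of very different magnitudes and a large $L$, and we do not know whether it holds for bounded $L$. Third, the best coefficient of $n$ in the upper bound of Theorem 3.1 lies between $3/4$ and $1$, and we have not determined it.
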